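# Convergence rates of covariance-based learning strategies in reliability analysis with Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhou, Luo and Pan proposed an optimal learning strategy for Kriging-based reliability analysis. For a large candidate pool, it selects the point whose failure indicator has the largest posterior covariance with the failure probability. We ask whether this strategy reduces the posterior variance at the optimal rate, and show that it does not. Consider a Matérn prior of smoothness $\nu>1$ in dimension $d\ge2$ and a regular limit state, and put $\kappa=\nu/(d-1)$. The best possible decay exponent of the variance is $1+2\kappa$, whereas the almost sure exponent of the covariance strategy is exactly $1+\kappa$. When $\nu(d-2)>d-1$, even a non-adaptive space-filling design has a better exponent. The loss comes from improbable misclassified regions away from the limit state, and the actual squared error still decays with exponent at least $1+2\kappa$. Dividing the learning function by the standard deviation of the indicator restores the optimal variance exponent for all such $\nu$ and $d$. We also find the exact exponent for every intermediate normalization.

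**Key words**: *Reliability analysis; Kriging; Gaussian Process Regression; Active learning; Convergence rate; Stopping criterion*

## 1. Introduction

Reliability analysis estimates the probability of failure

$$P_f=\int_\Omega I(x)\rho(x)\,dx,\qquad I(x)=\mathbf 1\{g(x)\le 0\},\tag{1}$$

where $g$ is the performance function and $\rho$ is the density of the inputs. When $g$ is expensive, it is modelled as a Gaussian process and the training points are chosen by a learning function. EGRA [1] and AK-MCS [2] use the Kriging mean and variance at each candidate. Stepwise uncertainty reduction [3], [4] instead computes the expected effect of an evaluation on a global measure of uncertainty. One such measure is the posterior variance $V_n$ of $P_f$ after $n$ evaluations, which is also central to the Bayesian treatment of Dang et al. [5].

Zhou, Luo and Pan [6] proposed a direct way to reduce $V_n$. They form the covariance matrix of the failure indicators over a candidate pool. They then select the point whose row and column, when set to zero, remove the most variance. All other entries are held fixed in this calculation. For a large pool, the rule maximizes the posterior covariance between $I(x)$ and $P_f$, much like the posterior variance contribution function for integration [7]. Their algorithm stops when $\sqrt{V_n}$ is small relative to the estimate, so its cost is governed by the decay of $V_n$. It is natural to ask whether this decay is the fastest possible.

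The available theory does not answer this question. Bect, Bachoc and Ginsbourger [8] proved that stepwise uncertainty reduction is consistent, and left its rate open. Bernard et al. [9] obtained the optimal worst-case error $n^{-1/(d-1)}$ for Lipschitz performance functions, and Bachoc et al. [10] obtained worst-case rates for level sets. Both use partition algorithms designed for the purpose. Wenzel, Santin and Haasdonk [11] proved rates for a scale of greedy kernel algorithms. Their scale is the model for the family studied below, but it concerns linear interpolation of a fixed function. We know of no earlier rate, upper or lower, for the strategy of [6].

In this paper, we divide the covariance by the power $\theta\in[0,1/2]$ of the indicator variance, so that $\theta=0$ is the strategy of [6]. Under a Matérn prior with $\nu>1$, we prove that

$$\limsup_{n\to\infty}\frac{\log V_n}{\log n}=-\beta_\theta,\qquad \beta_\theta=\min\Big\{\frac{1+\kappa}{1-\theta},\ 1+2\kappa\Big\},\qquad \kappa=\frac{\nu}{d-1},\tag{2}$$

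almost surely when the limit state is regular. No strategy has an exponent above $1+2\kappa$, which is the classical average-case exponent for the squared error of integration in dimension $d-1$ [12]. Thus the strategy of [6] loses half of the benefit of smoothness, and $\theta=1/2$ recovers all of it. The main difficulty is that indicator covariances have both signs, so a small row sum need not mean that little uncertainty remains. Lemmas 3 and 5 control this cancellation.

Section 2 describes the model and the strategies. Section 3 proves bounds valid for arbitrary strategies. Section 4 proves Eq. (2) and determines the cost of the stopping criterion. Section 5 treats space-filling designs, Section 6 compares the exponents, and Section 7 concludes. Three auxiliary facts are proved in the Appendix.

## 2. Adaptive Kriging-based Reliability Analysis

### 2.1 Kriging model

Let $\Omega$ be the closed unit ball of $\mathbb R^d$, $d\ge2$. Let $\rho$ be a probability density on $\Omega$, bounded above and away from zero. Let $g$ be a stationary Gaussian process on $\mathbb R^d$ with a known constant mean and a known Matérn covariance $k$ of smoothness $\nu>1$. Its reproducing kernel Hilbert space $(\mathcal H,\|\cdot\|)$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm.

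Write $B(x,r)$ for an open ball. For a non-integer $\alpha\in(1,\nu)$, let $\|\cdot\|_\alpha$ be the $C^\alpha$ norm on $B(0,2)$. It is standard that $\mathrm E\|g\|_\alpha<\infty$, and that $\|u\|_\alpha\le C\|u\|$ for $u\in\mathcal H$.

A *strategy* chooses $x_{n+1}\in\Omega$ measurably from the first $n$ evaluations and possibly an independent random seed. A subscript $n$ on $\mathrm E$, $\mathrm{Var}$ or $\mathrm{Cov}$ denotes conditioning on this information. The posterior is Gaussian [8], with mean $\mu_n$ and standard deviation $\sigma_n$. Its covariance $k_n$ is the reproducing kernel of

$$\mathcal H_n=\{u\in\mathcal H: u(x_1)=\dots=u(x_n)=0\}.$$

Put $D_n(x)=\min_{i\le n}|x-x_i|$. We use three facts.

**(K1)** $\sigma_n(x)=\max\{u(x):u\in\mathcal H_n,\ \|u\|\le1\}$. Hence $|\sigma_n(x)-\sigma_n(y)|\le C|x-y|$ and $\sigma_n\le CD_n$.

**(K2)** Almost surely $\sup_n\|\mu_n\|_\alpha<\infty$. Indeed, $\|\mu_n\|_\alpha$ is bounded by the convergent martingale $\mathrm E_n\|g\|_\alpha$.

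**(K3)** Fix a smooth $\chi:\mathbb R^d\to[0,1]$, supported in $B(0,1)$ and equal to 1 on $B(0,1/2)$. Suppose that $\ell\le2$ and that $B(z_1,\ell),\dots,B(z_m,\ell)$ are disjoint and contain no training point. Then

$$\psi=\ell^\nu\sum_{i=1}^m\chi\Big(\frac{\cdot-z_i}{\ell}\Big)\in\mathcal H_n,\qquad\|\psi\|^2\le Cm.\tag{3}$$

This follows by interpolation from $\|\psi\|_{H^j}^2\le Cm\ell^{2\nu+d-2j}$ for integers $j\ge0$. In particular, $\sigma_n\ge cD_n^\nu$ on $\Omega$.

### 2.2 Learning strategies

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $U_n=|\mu_n|/\sigma_n$ and define

$$\hat P_n=\mathrm E_nP_f,\qquad V_n=\mathrm{Var}_nP_f,\qquad v_n(x)=\mathrm{Var}_nI(x),\qquad \Gamma_n(x)=\mathrm{Cov}_n(I(x),P_f).$$

Then $v_n=0$ at the training points and $v_n=\Phi(U_n)\Phi(-U_n)$ elsewhere. For $A\subset\Omega$, write $P_A=\int_AI\rho$ and $\rho(A)=\int_A\rho$.

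For a pool $z_1,\dots,z_N$ drawn from $\rho$, the learning function of [6, Theorem 3] is

$$2\sum_{j=1}^N\mathrm{Cov}_n(I(x),I(z_j))-v_n(x).$$

After division by $2N$, it converges to $\Gamma_n(x)$. We work in this limit and consider

$$J_n(x)=\frac{\Gamma_n(x)}{v_n(x)^\theta},\qquad M_n=\sup_\Omega J_n,\qquad 0\le\theta\le\tfrac12,\tag{4}$$

with $J_n=0$ at the training points. For $\theta=1/2$, $J_n(x)^2$ is the variance removed by linear regression of $P_f$ on $I(x)$.

**Algorithm 1.** The strategy $\mathbb L_\theta$

1. Evaluate $g$ at a fixed number of distinct initial points.
2. Choose $x_{n+1}$ with $J_n(x_{n+1})\ge M_n/2$.
3. Evaluate $g(x_{n+1})$, update the posterior, and return to step 2.

Any fixed positive factor could replace $1/2$. The results therefore also cover the weighted learning function $\rho J_n$.

For a random variable $Y$ with values in $[0,1]$, conditioning on the two values of $I(x)$ gives

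$$|\mathrm{Cov}_n(I(x),Y)|\le v_n(x).\tag{5}$$

Since $V_n=\int\Gamma_n\rho$, it follows that

$$J_n\le v_n^{1-\theta},\qquad V_n\le\sup_\Omega\Gamma_n\le M_n\le1.\tag{6}$$

### 2.3 Regular limit states

Let $\mathcal R$ be the event that $S=\{x\in\Omega:g(x)=0\}$ is nonempty, that $\nabla g\ne0$ on $S$, and that $\nabla g$ is not normal to $\partial\Omega$ at any point of $S\cap\partial\Omega$. These conditions define a nonempty open subset of $C^1(\Omega)$, where $g$ has full support, so $\mathcal R$ has positive probability. For $\nu>2$, Bulinskaya's lemma [13, Chapter 6] shows that a nonempty limit state is almost surely regular. On $\mathcal R$ we have $P_f>0$.

Throughout, $L=\log n$, and inequalities hold almost surely for all large $n$. The positive constants $c,C$ may depend on the sample path and on $\alpha$. They do not depend on $n$, or on the points and scales considered. We write $a_n\preceq b_n$ if, for every $\eta>0$, $a_n\le n^\eta b_n$ for all large $n$.

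## 3. Bounds for arbitrary learning strategies

We first show that a point with large Kriging variance contributes to $V_n$, whatever the signs of the correlations.

***Lemma 1***. For any strategy and every $y\in\Omega$ with $\sigma_n(y)>0$,

$$V_n\ge c\,v_n(y)\Big(\frac{\sigma_n(y)}{1+U_n(y)}\Big)^{C}.\tag{7}$$

**Proof**. Write $\sigma=\sigma_n(y)$, $U=U_n(y)$ and $a=1/(2+2U)$. By (K1), we may take $\ell=c\sigma\le D_n(y)$. Let $\psi=b\chi((\cdot-y)/\ell)$ with $b=ca\ell^\nu$. By (K3), $\|\psi\|\le a$ if $c$ is small, and then $b\le a\sigma$ by (K1).

Since $\|\psi\|\le1$, the kernel $k_n-\psi\otimes\psi$ is a covariance. The posterior law of $g$ is therefore that of $f+\xi\psi$, where $f$ is Gaussian and $\xi$ is an independent standard normal variable. The variable $f(y)$ has mean $\mu_n(y)$ and variance $\sigma^2-b^2$. On $[-b,b]$, its density is at least

$$\frac1\sigma\,\phi\Big(\frac{U+a}{\sqrt{1-a^2}}\Big)\ge\frac{c\,\phi(U)}\sigma\ge\frac{c\,v_n(y)}\sigma.$$

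Condition on $f(y)=t\in[-b,b]$. By (K2), the regression formula and Cauchy–Schwarz, the conditional mean of $f$ has Lipschitz constant at most $C(1+U)$ on $\Omega$. The centred part has covariance dominated by $k$, so Jensen's inequality bounds its expected Lipschitz constant by that of $g$. With conditional probability at least $1/2$, we therefore have $|f|\le2b$ on $\Omega\cap B(y,r)$, where $r=cb/(1+U)\le\ell/2$. On this event,

$$\mathrm{Var}(P_f\mid f)\ge\mathrm{Cov}(P_f,\xi\mid f)^2=\Big(\int_{\Omega\cap\{\psi>0\}}\phi(f/\psi)\,\rho\Big)^2\ge cr^{2d}.$$

Hence $V_n\ge c\,v_n(y)(b/\sigma)r^{2d}$. Since $\sigma$ is bounded, this gives Eq. (7). ∎

Let $S_n=\{x\in\Omega:\mu_n(x)=0\}$ be the predicted limit state. For $\Sigma\subset S_n$, let $|\Sigma|$ denote its surface area.

***Lemma 2***. If the training points are not dense in $\Omega$, then $\liminf V_n>0$. If they are dense and $\mathcal R$ holds, then $\mu_n\to g$ in $C^1(\Omega)$, the set $S_n$ is nonempty, and the following hold for some $\ell_0>0$.

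- **(G1)** $|\mu_n(x)|\ge c\,\mathrm{dist}(x,S_n)$ for $x\in\Omega$.
- **(G2)** $cr^{d-1}\le|S_n\cap B(s,r)|\le Cr^{d-1}$ for $s\in S_n$ and $0<r\le2$.
- **(G3)** For $s\in S_n$, the set $S_n\cap B(s,\ell_0)$ lies on a graph over the tangent plane at $s$, with $C^\alpha$ norm at most $C$. For $\ell\le\ell_0$, the projection of $S_n\cap B(s,\ell)$ on this plane contains a disc of radius $c\ell$.

**Proof**. If the points are not dense, some $y$ has $\inf_nD_n(y)>0$. By (K2) and (K3), $\sigma_n(y)$ is bounded below and $U_n(y)$ is bounded above, so Lemma 1 applies.

Suppose that the points are dense. By (K2), the sequence $\mu_n$ is precompact in $C^1(\Omega)$. Every limit agrees with $g$ at all training points, so $\mu_n\to g$. Properties (G1)–(G3) then follow from the inverse function theorem, as shown in Appendix A1. ∎

In the second case of Lemma 2, define a band around $S_n$ and two surface integrals:

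$$A_n=\Omega\cap\bigcup_{s\in S_n}B\big(s,L^4\sigma_n(s)\big),\qquad W_n=\int_{S_n}\sigma_n,\qquad T_n=\int_{S_n}D_n^{2\nu+d-1}.\tag{8}$$

By (G2), the balls of radius $cn^{-1/(d-1)}$ about the training points cover at most half of $S_n$. With (K3), this gives

$$W_n\ge cn^{-\kappa},\qquad T_n\ge cn^{-1-2\kappa}.\tag{9}$$

For $s\in S_n$ with $\sigma_n(s)>0$, put $B_s=B(s,c_0\sigma_n(s))$. By (K1) and (K2), we can fix $c_0$ so small that the radius of $B_s$ is at most $D_n(s)/12$ and

$$\tfrac12\sigma_n(s)\le\sigma_n\le2\sigma_n(s),\qquad U_n\le1\qquad\text{on }B_s.\tag{10}$$

***Theorem 1***. For any strategy, almost surely on $\mathcal R$,

$$V_n\ge c\,n^{-1-2\kappa}/\log n.$$

If the training points are dense, then also $\mathrm{Var}_nP_A\ge cT_n/L$ for both $A=A_n$ and $A=\Omega$.

**Proof**. By Lemma 2 and Eq. (9), it suffices to prove the second statement. We use bump functions, as is classical for lower bounds in integration [12].

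For small $c$, the part of $S_n$ where $D_n\le cn^{-1/(d-1)}$ contributes at most half of $T_n$. The other values of $D_n$ occupy $O(L)$ dyadic ranges. So for some $\ell\le2$, the set $\Sigma=\{s\in S_n:\ell\le D_n(s)<2\ell\}$ satisfies

$$|\Sigma|\,\ell^{2\nu+d-1}\ge cT_n/L.$$

Take a maximal $2\ell$-separated set $z_1,\dots,z_m$ in $\Sigma$. By (G2), $m\ge c|\Sigma|\ell^{1-d}$. Let $\psi$ be as in Eq. (3). Under the posterior there is a variable $\xi$, jointly Gaussian with $g$, that has variance $\|\psi\|^2$ and satisfies $\mathrm{Cov}_n(\xi,g(x))=\psi(x)$. Then $\mathrm{Cov}_n(\xi,I(x))=-\psi(x)\phi(U_n(x))/\sigma_n(x)$, and Cauchy–Schwarz gives

$$\mathrm{Var}_nP_A\ge\frac cm\Big(\int_A\psi\,\frac{\phi(U_n)}{\sigma_n}\,\rho\Big)^2.\tag{11}$$

For $s\in S_n\cap B(z_i,\ell/4)$, the set $B_s\cap\Omega$ lies in $A\cap B(z_i,\ell/2)$, where $\psi=\ell^\nu$. By Eq. (10), the integral of $\phi(U_n)/\sigma_n$ over this set is at least $c\sigma_n(s)^{d-1}$. Vitali's covering lemma gives disjoint balls $B_s$ whose fivefold enlargements cover $S_n\cap B(z_i,\ell/4)$. By (G2), their centres satisfy $\sum\sigma_n(s)^{d-1}\ge c\ell^{d-1}$.

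The integral in Eq. (11) is thus at least $cm\ell^{\nu+d-1}$. Hence $\mathrm{Var}_nP_A\ge cm\ell^{2\nu+2d-2}\ge cT_n/L$. ∎

Lemma 1 is weak near the limit state, where $\sigma_n$ is small. The next lemma uses differentiability to transfer a possible misclassification just outside the band to a point where Lemma 1 is effective.

***Lemma 3***. If the training points are dense and $\mathcal R$ holds, then

$$\rho(A_n)\le L^CW_n,\qquad F_n:=\sup_{\Omega\setminus A_n}v_n\le L^CV_n,\tag{12}$$

where an empty supremum is zero.

**Proof**. Vitali's lemma gives disjoint balls $B(s_j,L^4\sigma_n(s_j))$ with $\rho(A_n)\le CL^{4d}\sum_j\sigma_n(s_j)^d$. Integrating $\sigma_n$ over the disjoint sets $S_n\cap B_{s_j}$ gives $W_n\ge c\sum_j\sigma_n(s_j)^d$. This proves the first bound.

Let $x\in\Omega\setminus A_n$ have $\sigma_n(x)>0$. If $U_n(x)>L$, then $v_n(x)\le e^{-L^2/2}\le V_n$ by Theorem 1. So suppose that $U_n(x)\le L$. Let $s$ be a nearest point of $S_n$, and put $t=|x-s|$. Then $t>0$, and

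$$\sigma_n(s)\le tL^{-4},\qquad|\mu_n(x)|\ge ct,\qquad\sigma_n(x)\ge ct/L.\tag{13}$$

Put $\zeta=\min(1,\alpha-1)$ and $t_0=L^{-4/\zeta}$. If $t\ge t_0$, then Lemma 1 at $x$ gives the result.

If $t<t_0$, let $w=(x-s)/t$, and choose $t_1=\pm t_0$ with $t_1\langle s,w\rangle\le0$. The point $s+t_1w$ is within $t_0^2$ of some $y\in\Omega$. For every $f\in C^\alpha$, Taylor's formula gives

$$\Big|f(y)-f(s)-\frac{t_1}t\big(f(x)-f(s)\big)\Big|\le C\|f\|_\alpha t_0^{1+\zeta}=C\|f\|_\alpha t_0L^{-4}.$$

Apply this to $f=\mu_n$, and to the function that attains $\sigma_n(x)$ in (K1). With Eq. (13), we obtain

$$|\mu_n(y)|\le\frac{t_0}t|\mu_n(x)|(1+CL^{-4}),\qquad\sigma_n(y)\ge\frac{t_0}t\sigma_n(x)(1-CL^{-3}).$$

Thus $\sigma_n(y)\ge ct_0/L$ and $U_n(y)\le U_n(x)+CL^{-2}$. The logarithmic derivative of $\Phi(U)\Phi(-U)$ is $O(1+U)$, so $v_n(y)\ge cv_n(x)$. Lemma 1 at $y$ completes the proof. ∎

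## 4. Learning strategies considering Kriging correlation

Throughout this section, the points are chosen by $\mathbb L_\theta$.

### 4.1 Location of the training points

***Lemma 4***. Almost surely $V_n\to0$, $\hat P_n\to P_f$, and the training points are dense. On $\mathcal R$,

$$U_n(x_{n+1})\le C\sqrt L,\qquad|g(x_i)|\le C\sqrt L\,\sigma_{i-1}(x_i)\quad(i\le n).\tag{14}$$

**Proof**. As in the analysis of the orthogonal greedy algorithm [14], Cauchy–Schwarz and Eq. (6) give

$$V_n-\mathrm E_nV_{n+1}=\mathrm{Var}_n\hat P_{n+1}\ge\frac{\Gamma_n(x_{n+1})^2}{v_n(x_{n+1})}\ge J_n(x_{n+1})^2\ge\frac{V_n^2}4.$$

Hence $\sum_n\mathrm EV_n^2<\infty$, and $V_n\to0$ almost surely and in mean. The bounded martingale $\hat P_n$ therefore converges to $P_f$. Density follows from Lemma 2.

On $\mathcal R$, Eq. (6) and Theorem 1 give $v_n(x_{n+1})^{1-\theta}\ge V_n/2\ge n^{-C}$. This proves the first bound in Eq. (14). The innovations $(g(x_i)-\mu_{i-1}(x_i))/\sigma_{i-1}(x_i)$ are standard normal, so they are almost surely $O(\sqrt{\log i})$. This proves the second bound, after finitely many indices are absorbed into $C$. ∎

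The next lemma shows that Kriging variance on $S_n$ can be large only near gaps in the design.

***Lemma 5***. On $\mathcal R$, $W_n^{2+1/\kappa}\preceq T_n$.

**Proof**. *Step 1: a local statement.* Fix $K$. We claim that for $s\in S_n$ and $n^{-K}\le\ell\le c$,

$$D_n\le\ell/L^2\ \text{ on }S_n\cap B(s,2\ell)\quad\Longrightarrow\quad\sigma_n(s)\le C\sqrt L\,\ell^\alpha.\tag{15}$$

By Appendix A2, all but $CL$ of the training points in $B(s,3\ell)$ satisfy $\sigma_{i-1}(x_i)\le C\ell^\alpha$. Call these points good. By Eq. (14), a good point has $|\mu_n(x_i)|=|g(x_i)|\le C\sqrt L\ell^\alpha$. By (G1) and (K1), a point $y\in S_n$ nearest to it satisfies

$$\sigma_n(y)\le C\sqrt L\,\ell^\alpha.\tag{16}$$

Fix a small $\delta>0$, and let $z\in S_n\cap B(s,\ell)$. By hypothesis, $S_n\cap B(z,\delta\ell/2)$ is covered by closed balls of radius $\ell/L^2$ about training points. By (G2), at least $c(\delta L^2)^{d-1}$ of these balls meet it. Since $d\ge2$, this number exceeds $CL$, so one of the centres is good. Hence $z$ is within $\delta\ell/2+2\ell/L^2\le\delta\ell$ of a point $y\in S_n$ satisfying Eq. (16).

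Take $u\in\mathcal H_n$ with $\|u\|\le1$. Express its restriction to the graph of (G3) in tangent coordinates centred at $s$. On the disc of radius $2\ell$, this function is within $C\ell^\alpha$ of its Taylor polynomial $\Pi$ of degree $\lfloor\alpha\rfloor$. Let $\mathbb D$ be the disc of radius $c\ell$ supplied by (G3). Equivalence of norms on polynomials gives

$$\sup_{|w|\le2\ell}\big(|\Pi(w)|+\ell|\nabla\Pi(w)|\big)\le C_1\sup_{\mathbb D}|\Pi|.$$

Every point of $\mathbb D$ is within $\delta\ell$ of a point where $|\Pi|\le C\sqrt L\ell^\alpha$. Therefore

$$\sup_{\mathbb D}|\Pi|\le C\sqrt L\ell^\alpha+C_1\delta\sup_{\mathbb D}|\Pi|.$$

Taking $\delta=1/(2C_1)$ gives $|u(s)|\le C\sqrt L\ell^\alpha$. Now (K1) proves Eq. (15).

*Step 2: summation over the surface.* By Eq. (9) and a dyadic decomposition, there is $\lambda\ge cW_n$ for which $\Sigma=\{s\in S_n:\lambda\le\sigma_n(s)<2\lambda\}$ satisfies $\lambda|\Sigma|\ge cW_n/L$.

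Put $\ell=(\lambda/L)^{1/\alpha}$, which is in the range of Step 1 for a suitable $K$. The conclusion of Eq. (15) fails at every $s\in\Sigma$. So some point of $S_n\cap B(s,2\ell)$ has $D_n>\ell/L^2$. Since $D_n$ is 1-Lipschitz, (G2) gives

$$\int_{S_n\cap B(s,3\ell)}D_n^{2\nu+d-1}\ge L^{-C}\ell^{2\nu+2d-2}.$$

A maximal $6\ell$-separated subset of $\Sigma$ has at least $c|\Sigma|\ell^{1-d}$ points. Summing over it, we obtain

$$T_n\ge L^{-C}|\Sigma|\,\lambda^{(2\nu+d-1)/\alpha}\ge L^{-C}W_n^{(2\nu+d-1)/\alpha}.$$

Finally, $W_n\ge cn^{-\kappa}$ and $(2\nu+d-1)/\nu=2+1/\kappa$. Letting $\alpha$ increase to $\nu$ along a sequence proves the lemma. ∎

### 4.2 Convergence rates

Define

$$\gamma=\frac{1+2\kappa}{2+2\kappa}<1,\qquad p=\min\Big\{2,\frac1{\gamma(1-\theta)}\Big\},\qquad e_n=\big(\mathrm E_n|P_f-\hat P_n|^p\big)^{1/p}.\tag{17}$$

Then $1<p\le2$, $p\ge1/(1-\theta)$ and $(1+\kappa)p\gamma=\beta_\theta$. We use $e_n$ because, for $p<2$, it is less sensitive than $\sqrt{V_n}$ to improbable large errors.

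***Lemma 6***. On $\mathcal R$,

$$n^{-1-\kappa}\preceq M_n,\qquad V_n\preceq M_n^{p\gamma},\qquad e_n\preceq M_n^\gamma.\tag{18}$$

**Proof**. By Eqs. (5), (6) and (12),

$$\mathrm{Var}_nP_{A_n}=\int_{A_n}\Gamma_n\rho-\mathrm{Cov}_n(P_{A_n},P_{\Omega\setminus A_n})\le\rho(A_n)(M_n+F_n)\preceq W_nM_n.$$

Theorem 1 and Lemma 5 give $W_n^{2+1/\kappa}\preceq\mathrm{Var}_nP_{A_n}$. Hence $W_n\preceq M_n^{\kappa/(1+\kappa)}$, and

$$n^{-1-2\kappa}\preceq\mathrm{Var}_nP_{A_n}\preceq W_nM_n\preceq M_n^{2\gamma}.$$

This proves the first assertion. Next,

$$V_n\le M_n\int_\Omega v_n^\theta\rho\le M_n\big(\rho(A_n)+F_n^\theta\big)\preceq M_n^{2\gamma}+M_nV_n^\theta.$$

Considering whichever term is larger gives $V_n\preceq\max\{M_n^{2\gamma},M_n^{1/(1-\theta)}\}=M_n^{p\gamma}$.

Finally, $\mathrm E_n|I(x)-\mathrm E_nI(x)|^p\le2v_n(x)$. Minkowski's inequality and Eq. (12) give

$$e_n\le(\mathrm{Var}_nP_{A_n})^{1/2}+(2F_n)^{1/p}\preceq M_n^\gamma.\qquad∎$$

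***Theorem 2***. Let $0\le\theta\le1/2$. Under $\mathbb L_\theta$, almost surely on $\mathcal R$,

$$\limsup_{n\to\infty}\frac{\log V_n}{\log n}=-\min\Big\{\frac{1+\kappa}{1-\theta},\ 1+2\kappa\Big\},\qquad(\hat P_n-P_f)^2\preceq n^{-1-2\kappa}.\tag{19}$$

**Proof**. *Step 1: the learning function becomes small in each dyadic block.* Let $\mathcal N_j=\{2^j,\dots,2^{j+1}-1\}$ and $m_j=\min_{n\in\mathcal N_j}M_n$. Call $a\ge0$ admissible if $m_j\le2^{-aj+o(j)}$ almost surely on $\mathcal R$. By Eq. (6), $0$ is admissible. We show that if $a$ is admissible, then so is $\gamma a+1/2$.

Consider the martingale differences

$$\Delta_n=\frac{I(x_{n+1})-\mathrm E_nI(x_{n+1})}{v_n(x_{n+1})^\theta}.$$

They satisfy $\mathrm E_n[\Delta_nP_f]=J_n(x_{n+1})\ge M_n/2$. The conjugate exponent $q=p/(p-1)$ has $q\ge2$ and $q\theta\le1$, so

$$\mathrm E_n|\Delta_n|^q\le v_n(x_{n+1})^{1-q\theta}\le1.$$

By the inequalities of Burkholder and Minkowski, $Z_j=\sum_{n\in\mathcal N_{j+1}}\Delta_n$ satisfies $\|Z_j\|_{L^q}\le C_q2^{j/2}$ with a deterministic $C_q$.

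Fix $\eta>0$ and put $\delta_j=2^{-(\gamma a-\eta)j}$. Let $\tau_j$ be the first $n\in\mathcal N_j$ with $e_n\le\delta_j$, and let $G_j$ be the event that such an $n$ exists. By Lemma 6, on $\mathcal R$ the event $G_j$ occurs for all large $j$. Both $G_j$ and $\mathbf 1_{G_j}\hat P_{\tau_j}$ are determined before block $\mathcal N_{j+1}$ begins. Hölder's inequality therefore gives

$$2^j\,\mathrm E[\mathbf 1_{G_j}m_{j+1}]\le\mathrm E\big[\mathbf 1_{G_j}(P_f-\hat P_{\tau_j})Z_j\big]\le C_q\,\delta_j2^{j/2}.$$

These expectations involve no conditioning on $\mathcal R$. By Markov's inequality and the Borel–Cantelli lemma, $\mathbf 1_{G_j}m_{j+1}\le j^2\delta_j2^{-j/2}$ for all large $j$. Since $\eta$ is arbitrary, $\gamma a+1/2$ is admissible.

Iterating from $a=0$, we conclude that the fixed point $1/(2-2\gamma)=1+\kappa$ is admissible.

*Step 2: upper bounds at every time.* Now let $\tau_j$ be the first $n\in\mathcal N_j$ at which both

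$$V_n\le2^{-(\beta_\theta-\eta)j}\qquad\text{and}\qquad e_n\le2^{-(1/2+\kappa-\eta)j}.\tag{20}$$

By Step 1 and Lemma 6, on $\mathcal R$ such a time exists for all large $j$.

From time $\tau_j$ on, $V_n$ is a nonnegative supermartingale. Also, $\mathrm E_n|P_f-\hat P_{\tau_j}|$ is a nonnegative martingale that starts at or below $e_{\tau_j}$ and dominates $|\hat P_n-\hat P_{\tau_j}|$. By the maximal inequality, each process has probability at most $j^{-2}$ of ever exceeding $j^2$ times its threshold in Eq. (20).

Apply the Borel–Cantelli lemma, take $n\in\mathcal N_{j+1}$, and recall that $\hat P_n\to P_f$. This gives $V_n\preceq n^{-\beta_\theta}$ and $|\hat P_n-P_f|\preceq n^{-1/2-\kappa}$.

*Step 3: the lower bound.* Choose $\delta>0$ and a nonempty open subset of $\Omega$ on which $|g|>2\delta$. By density, $x_{n+1}$ lies in this set for infinitely many $n$. For large such $n$, Lemma 2 gives $|\mu_n(x_{n+1})|\ge\delta$. Then Eq. (14) gives $\sigma_n(x_{n+1})\ge c/\sqrt L$. By Lemma 1 and Eq. (6),

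$$V_n\ge L^{-C}v_n(x_{n+1})\ge L^{-C}(M_n/2)^{1/(1-\theta)}.$$

By Lemma 6, the right side is at least $n^{-(1+\kappa)/(1-\theta)-o(1)}$. Together with Theorem 1, this proves Eq. (19). ∎

***Remark***. By Eq. (14) and (K1), the training points with $|g|\ge\delta$ are at mutual distance at least $c/\sqrt L$. So only $O((\log n)^{d/2})$ of the first $n$ evaluations are made there. The strategy $\mathbb L_0$ returns to this region only when some point in it has misclassification probability at least $n^{-1-\kappa-o(1)}$. Such an error is unlikely, but it would change $P_f$ by $n^{-o(1)}$. It therefore dominates the variance without affecting the almost sure error.

### 4.3 Stopping criterion

The stopping criterion of [6], with tolerance $\varepsilon$, uses

$$N_\varepsilon=\min\{n:\sqrt{V_n}\le\varepsilon\hat P_n\}$$

calls to the performance function.

***Theorem 3***. Under $\mathbb L_\theta$, almost surely on $\mathcal R$,

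$$\limsup_{\varepsilon\to0}\frac{\log N_\varepsilon}{\log(1/\varepsilon)}=\frac2{\beta_\theta}.\tag{21}$$

**Proof**. The upper bound follows from $V_n\preceq n^{-\beta_\theta}$ and $\hat P_n\to P_f>0$.

For the lower bound, apply the maximal inequality at the first time that $V_n\le2^{-j}$. By the Borel–Cantelli lemma, for all large $j$ the variance never exceeds $j^22^{-j}$ after that time.

Fix $b>b'>\beta_\theta$. By Theorem 2, infinitely many $n$ satisfy $V_n\ge n^{-b'}$. For large such $n$, put $j=\lceil b\log_2n\rceil$. Then $V_n>j^22^{-j}$, so $V_i>2^{-j}$ for every $i\le n$. Since $\hat P_i\le1$, we have $N_\varepsilon>n$ for $\varepsilon=2^{-j/2}$. The upper limit is thus at least $2/b$, and we let $b$ decrease to $\beta_\theta$. ∎

## 5. Space-filling designs

We now consider a design that ignores the responses.

***Theorem 4***. Let $x_1,x_2,\dots$ be a fixed sequence with $\sup_\Omega D_n\le Cn^{-1/d}$. Almost surely on $\mathcal R$,

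$$V_n\le C(\log n)^4\,n^{-(2\nu+d-1)/d}.\tag{22}$$

**Proof**. Put $h=n^{-1/d}$, and partition $\mathbb R^d$ into cubes $Q$ of side $h$. By (G1) and (G2), the set $\{|\mu_n|\le t\}$ has volume at most $Ct$ in $\Omega$, and at most $Cth^{d-1}$ in each $Q\cap\Omega$.

Let $K=2\nu+d$ and $A=\{x\in\Omega:n^{-K}\le|\mu_n(x)|\le L\sigma_n(x)\}$. The posterior standard deviation of $P_{\Omega\setminus A}$ is at most

$$\int_{\Omega\setminus A}\sqrt{v_n}\,\rho\le Cn^{-K}+e^{-L^2/4},$$

which is negligible. On $A$ we have $1/\sigma_n\le L/|\mu_n|$. Summing over dyadic ranges of $|\mu_n|$ gives

$$\int_A\frac1{\sigma_n}\le CL^2,\qquad\int_{A\cap Q}\frac1{\sigma_n}\le CL^2h^{d-1}.$$

By Appendix A3, every $u\in\mathcal H_n$ with $\|u\|\le1$ satisfies $\sum_Q\sup_{Q\cap\Omega}u^2\le Ch^{2\nu}$. Thus $\int_Au^2/\sigma_n\le\Theta$, where $\Theta=CL^2h^{2\nu+d-1}$.

Let $\varrho(x,y)=k_n(x,y)/(\sigma_n(x)\sigma_n(y))$ be the Kriging correlation. For $b\in L^2(A)$, Cauchy–Schwarz gives

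$$\iint_{A\times A}b(x)b(y)\varrho(x,y)\,dx\,dy=\sup_{u\in\mathcal H_n,\ \|u\|\le1}\Big(\int_A\frac{bu}{\sigma_n}\Big)^2\le\Theta\int_A\frac{b^2}{\sigma_n}.\tag{23}$$

The same bound holds with $\varrho^j$ in place of $\varrho$, for every $j\ge1$. To see this, apply Eq. (23) to $bY$, where $Y$ is a centred Gaussian field with covariance $\varrho^{j-1}$, and take expectations.

The Hermite expansion of the indicators gives

$$\mathrm{Cov}_n(I(x),I(y))=\sum_{j\ge1}a_j(x)a_j(y)\varrho(x,y)^j,\qquad\sum_{j\ge1}a_j^2=v_n.$$

Taking $b=a_j\rho$ and summing over $j$, we obtain $\mathrm{Var}_nP_A\le\Theta\int_Av_n\rho^2/\sigma_n\le CL^4h^{2\nu+d-1}$. ∎

## 6. Comparison of the strategies

By Theorems 1 and 2, $\mathbb L_\theta$ has the optimal variance exponent exactly when

$$\theta\ge\frac{\kappa}{1+2\kappa}=\frac{\nu}{2\nu+d-1}.\tag{24}$$

The value $\theta=0$ never qualifies. The value $\theta=1/2$ is the only one in the family that qualifies for every smoothness. It needs no additional covariance computation, since $v_n$ is the diagonal of the matrix already formed in [6].

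The exponent in Eq. (22) exceeds $1+\kappa$ exactly when $\nu(d-2)>d-1$. In that case, almost surely on $\mathcal R$, there are infinitely many $n$ at which the variance under $\mathbb L_0$ exceeds that of a space-filling design by a fixed positive power of $n$. This includes the Matérn 5/2 kernel for every $d\ge3$, and the Matérn 3/2 kernel for every $d\ge5$. Table 1 lists some values.

**Table 1.** Exponents $\beta$ in $V_n\preceq n^{-\beta}$, computed from Theorems 2 and 4. The corresponding number of calls is at most $\varepsilon^{-2/\beta-o(1)}$.

| $\nu$ | $d$ | $\mathbb L_0$ (exact) | Space-filling (at least) | $\mathbb L_{1/2}$ (exact and optimal) |
|---|---|---|---|---|
| 3/2 | 2 | 5/2 | 2 | 4 |
| 3/2 | 6 | 13/10 | 4/3 | 8/5 |
| 5/2 | 2 | 7/2 | 3 | 6 |
| 5/2 | 3 | 9/4 | 7/3 | 7/2 |
| 5/2 | 6 | 3/2 | 5/3 | 2 |

For example, take the Matérn 5/2 kernel in two dimensions. The original strategy needs $\varepsilon^{-4/7+o(1)}$ calls along a sequence of tolerances tending to zero. The normalized strategy needs $\varepsilon^{-1/3+o(1)}$ calls for all small tolerances.

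## 7. Conclusion

Under a differentiable Matérn prior with a regular limit state, maximizing the covariance between the failure indicator and the failure probability gives an error of at most $n^{-1/2-\kappa+o(1)}$. The posterior variance, which decides when the algorithm stops, has exponent only $1+\kappa$ instead of the optimal $1+2\kappa$. Dividing by the standard deviation of the indicator removes this gap.

The results assume known hyper-parameters and a continuous candidate set. They are asymptotic and do not predict performance at a few hundred evaluations, so they do not conflict with the experiments in [6]. Below the threshold in Eq. (24), we have determined the upper limit of $\log V_n/\log n$, but have not shown that the limit exists. That question remains open, as do the corresponding exponents for the Gaussian kernel and for the multiple-sample enrichment schemes of [6].

## Appendix

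### A1. Geometry of the predicted limit state

Assume that $\mathcal R$ holds and that $\mu_n\to g$ in $C^1(\Omega)$. Near an interior point of $S$, complete $g$ by linear functions to a coordinate system. Near a point of $S\cap\partial\Omega$, do the same with the pair $(g,1-|x|^2)$, whose gradients are independent there.

By (K2), the gradients $\nabla\mu_n$ are equicontinuous on $B(0,2)$. For large $n$, replacing $g$ by $\mu_n$ therefore gives coordinate systems on fixed small balls, with uniform bi-Lipschitz constants. Finitely many smaller concentric balls cover $S$. On the rest of $\Omega$ we have $|\mu_n|\ge c$.

In each of these coordinate systems, $\mu_n$ is the first coordinate, and $\Omega$ is either unconstrained or given by nonnegativity of the second. Thus $S_n$ is locally a nonempty piece of a hyperplane or half-hyperplane. This gives (G1) and (G2).

The implicit function theorem, (K2) and the lower bound for $|\nabla\mu_n|$ on $S_n$ give the graph in (G3). The coordinates also show that $S_n\cap B(s,\ell/2)$ contains a point at distance at least $c\ell$ from $\partial\Omega$. The part of the graph within $c\ell$ of this point lies in $S_n$, and its projection contains the required disc.

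### A2. Number of informative evaluations in a small ball

*Let $s\in\Omega$ and $n^{-K}\le\ell\le1/3$. For any sequence of points, at most $CL$ indices $i\le n$ satisfy both $x_i\in B(s,3\ell)$ and $\sigma_{i-1}(x_i)>C\ell^\alpha$.*

We localize the determinant argument of DeVore, Petrova and Wojtaszczyk [15], in the form for arbitrary points used in [11].

Let $E\subset\mathcal H$ be spanned by the representers of the derivatives of order at most $\lfloor\alpha\rfloor$ at $s$. Its dimension $d_0$ depends only on $d$ and $\alpha$. By Taylor's formula, $k(\cdot,x)$ is within $\omega=C\ell^\alpha$ of $E$ for every $x\in B(s,3\ell)$.

Suppose that $m>d_0$ indices satisfy $x_i\in B(s,3\ell)$ and $\sigma_{i-1}(x_i)>2\omega$. Let $G$ be the Gram matrix of the corresponding vectors $k(\cdot,x_i)$. The number $\sigma_{i-1}(x_i)$ is the distance from $k(\cdot,x_i)$ to the span of all its predecessors, so $\det G\ge(2\omega)^{2m}$.

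The $d_0$ largest eigenvalues of $G$ are at most $Cm$ each, and the others sum to at most $m\omega^2$. By the arithmetic–geometric mean inequality,

$$\det G\le(Cm)^{d_0}\Big(\frac{m\omega^2}{m-d_0}\Big)^{m-d_0}\le(Cem)^{d_0}\omega^{2(m-d_0)}.$$

Hence $4^m\le(Cen/\omega^2)^{d_0}$, which gives $m\le CL$.

### A3. Functions vanishing on a space-filling design

Put $\tau=\nu+d/2$, so that $\tau>1+d/2$. We use the following case of the theorem of Narcowich, Ward and Wendland [16]. If $u\in H^\tau(\Omega)$ vanishes on a set whose fill distance $h_0$ in $\Omega$ is sufficiently small, then

$$\|u\|_{L^2(\Omega)}\le Ch_0^\tau\|u\|_{H^\tau(\Omega)}.$$

In Theorem 4 we have $h_0\le Ch$. Let $\tilde u$ be the Stein extension of $u|_\Omega$. This extension is bounded on both $L^2$ and $H^\tau$. Applying the Sobolev embedding on each rescaled cube and summing gives

$$\sum_Q\sup_{Q\cap\Omega}u^2\le C\big(h^{-d}\|\tilde u\|_{L^2}^2+h^{2\tau-d}\|\tilde u\|_{H^\tau}^2\big)\le Ch^{2\nu}\|u\|^2.$$

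## References

[1] B. J. Bichon, M. S. Eldred, L. P. Swiler, S. Mahadevan, J. M. McFarland. Efficient global reliability analysis for nonlinear implicit performance functions. *AIAA Journal* 46 (2008).

[2] B. Echard, N. Gayton, M. Lemaire. AK-MCS: an active learning reliability method combining Kriging and Monte Carlo simulation. *Structural Safety* 33 (2011).

[3] J. Bect, D. Ginsbourger, L. Li, V. Picheny, E. Vazquez. Sequential design of computer experiments for the estimation of a probability of failure. *Statistics and Computing* 22 (2012).

[4] C. Chevalier, J. Bect, D. Ginsbourger, E. Vazquez, V. Picheny, Y. Richet. Fast parallel kriging-based stepwise uncertainty reduction with application to the identification of an excursion set. *Technometrics* 56 (2014).

[5] C. Dang, M. A. Valdebenito, M. G. R. Faes, P. Wei, M. Beer. Structural reliability analysis: a Bayesian perspective. *Structural Safety* 99 (2022).

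[6] L. Zhou, Z. Luo, X. Pan. Machine learning-based system reliability analysis with Gaussian Process Regression. arXiv:2403.11125 (2024).

[7] P. Wei, X. Zhang, M. Beer. Adaptive experiment design for probabilistic integration. *Computer Methods in Applied Mechanics and Engineering* 365 (2020).

[8] J. Bect, F. Bachoc, D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli* 25 (2019).

[9] L. Bernard, A. Cohen, A. Guyader, F. Malrieu. Recursive estimation of a failure probability for a Lipschitz function. arXiv:2107.13369 (2021).

[10] F. Bachoc, T. Cesari, S. Gerchinovitz. The sample complexity of level set approximation. arXiv:2010.13405 (2020).

[11] T. Wenzel, G. Santin, B. Haasdonk. Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. arXiv:2105.07411 (2021).

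[12] K. Ritter. *Average-Case Analysis of Numerical Problems*. Lecture Notes in Mathematics 1733, Springer, 2000.

[13] J.-M. Azaïs, M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[14] R. A. DeVore, V. N. Temlyakov. Some remarks on greedy algorithms. *Advances in Computational Mathematics* 5 (1996).

[15] R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation* 37 (2013).

[16] F. J. Narcowich, J. D. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Mathematics of Computation* 74 (2005).
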